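# A Jacobi multiplier method for bounded linear programs, with complexity nearly linear in the worst basis condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a multiplier method with Jacobi-type inner iterations for feasible linear programs with finite bounds on the variables. Let $\kappa$ be the largest condition number of a basis of the $m\times n$ constraint matrix $A$, each basis being taken with its own best column scaling. In exact real arithmetic, a randomized version reduces the infeasibility and the duality gap to $\varepsilon$, relative to the size of the data, with an expected number $O(\kappa\log^9(2mn\kappa/\varepsilon))$ of products with $A$ and $A^T$. The bound holds from any starting point, needs no nondegeneracy, and is uniform in the costs, the right-hand side and the bounds. A deterministic version uses the sparsity-based stepsizes of Kallio, Ruszczyński and Salo. Up to logarithms, its cost for the whole linear program is at most the square root of the condition measure in their asymptotic rate for one subproblem.

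**Keywords:** Linear Programming, Augmented Lagrangians, Jacobi Method, Parallel Computing, Condition Numbers.

## 1. Introduction

Our aim is to bound the number of parallel Jacobi sweeps needed to solve the linear program

$$\min c^Tx,\qquad Ax=b,\qquad x\in X=\{x\in R^n:\ l\le x\le u\}. \tag{1.1}$$

Throughout, $A$ is an $m\times n$ matrix with nonzero columns $A_j$, the bounds are finite, and the problem is feasible.

Kallio, Ruszczyński and Salo [14] minimized the augmented Lagrangian of (1.1) by Jacobi iterations, with a separate stepsize for every column. They obtained linear convergence with a ratio determined by a number $\theta/\lambda$. Here $\theta$ measures the density of the rows and $\lambda$ the conditioning of the column submatrices. The dimensions do not enter the ratio, and in their experiments the parallel time grew very little with the size of the problem.

Their estimate concerns a single subproblem, however, and applies only after the active bounds have settled. The time this takes depends on the costs, the right-hand side and the penalty. This leaves open whether a bound of the same kind holds for the whole linear program, counted from the first iteration.

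We show that it does, for a modified method. We work in exact real arithmetic and seek an *$\varepsilon$-solution*: a primal-dual pair whose infeasibility and duality gap are at most $\varepsilon$ relative to the size of the data, as defined in (2.1).

Sections 2 and 3 contain preliminaries and the method. In Section 4 we prove that each multiplier update halves an error bound for the multipliers. In Section 5 we use the stepsizes of [14] and obtain an $\varepsilon$-solution deterministically after

$$O\Big(\sqrt{\theta/\lambda}\ \log^3\big(2\sqrt{\theta/\lambda}\,/\varepsilon\big)\Big)$$

products with $A$ and $A^T$.

Section 6 contains the main result. It was remarked in [14] that columns which stay at their bounds need not be counted when the stepsizes are set. We give a randomized stepsize rule under which only the columns of one basis at a time matter. Put

$$\kappa=\max_{B}\ \min_{W}\ \mathrm{cond}(BW), \tag{1.2}$$

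where $B$ ranges over the maximal linearly independent sets of columns of $A$, $W$ over positive diagonal matrices, and cond is the ratio of the extreme singular values. The expected number of products is then

$$O\big(\kappa\log^9(2mn\kappa/\varepsilon)\big).$$

Up to logarithms, this is the standard bound for solving one linear system with the worst basis, optimally scaled, by conjugate gradients on the normal equations. The method does not need to know $\kappa$ and never forms a basis. Section 7 compares the result with earlier bounds.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise, and $|d|$ is the vector of absolute values of $d$. The dual function

$$g(\pi)=\min_{x\in X}\ \{c^Tx+\pi^T(b-Ax)\}$$

is a lower bound for the optimal value. Fix positive numbers

$$Q\ge\sum_j\|A_j\|(u_j-l_j),\qquad C\ge\Big(\sum_jc_j^2/\|A_j\|^2\Big)^{1/2}.$$

For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a pair $x\in X$, $\pi\in R^m$ with

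$$\|b-Ax\|\le\varepsilon Q,\qquad c^Tx\le g(\pi)+\varepsilon CQ. \tag{2.1}$$

These conditions can be checked with two products.

Let $n_i$ be the number of nonzeros in row $i$, and let $N_j=\sum_in_ia_{ij}^2/\|A_j\|^2$. The Schwarz inequality, applied in each row, gives the following fact [14, Lemma 1].

**Proposition 1.** *For every $d\in R^n$ we have $\|Ad\|^2\le\sum_jN_j\|A_j\|^2d_j^2$.*

The constants of [14] are $\theta=\max_jN_j\|A_j\|^2$ and the smallest nonzero eigenvalue $\lambda$ of $BB^T$ over all nonempty column submatrices $B$.

We shall work with slightly finer measures. Call $d$ *basic* if the columns $A_j$ with $d_j\ne0$ are linearly independent. Let $\mathcal B$ be the compact set of basic vectors with $\|Ad\|\le1$. Define

$$\sigma(d)=\max_{e\in\{-1,1\}^n}\Big\|\sum_je_jd_jA_j\Big\|,\qquad \chi=\max_{d\in\mathcal B}\sigma(d),\qquad \chi_N=\max_{d\in\mathcal B}\Big(\sum_jN_j\|A_j\|^2d_j^2\Big)^{1/2}.$$

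If $d$ is supported on a basis $B$, then $\sigma(d)\le\|BW\|\,\|W^{-1}d_B\|\le\mathrm{cond}(BW)\|Ad\|$, and $\lambda\|d\|^2\le\|Ad\|^2$. Together with Proposition 1 this gives

$$1\le\chi\le\kappa,\qquad \chi\le\chi_N\le\sqrt{\theta/\lambda}. \tag{2.2}$$

Both $\chi$ and $\chi_N$ are invariant under column scaling. By rescaling the variables, the right-hand side and the objective, we may therefore assume until the end of Section 6 that

$$\|A_j\|=1\ \text{ for all } j,\qquad Q=C=1. \tag{2.3}$$

Then $\|c\|\le1$, $\sum_j(u_j-l_j)\le1$, and $\|b-Ax\|\le1$ on $X$. Averaging over the signs shows that $\|d\|\le\sigma(d)$.

Perturbations of the costs will be measured by

$$\omega(v)=\max_{d\in\mathcal B}v^T|d|,\qquad v\ge0.$$

This function is subadditive. Moreover $v_j\le\omega(v)$ for all $j$, and $\omega(|c|)\le\chi$.

Complexity bounds that depend only on $A$ go back to Tardos [20] and to Vavasis and Ye [22]; a version invariant under column scaling is in [9]. These methods solve linear systems, and their iteration bounds are polynomial in $n$. For methods that only multiply by $A$ and $A^T$, the usual linear rates involve an error bound for the optimality conditions, which depends on $b$ and $c$ [3]. The closest earlier result known to us is due to Cole, Hertrich, Tao and Végh [7]. They reduced this dependence to a logarithmic one by fixing variables, at the price of polynomial factors in $m$ and $n$ and the cube of a condition measure.

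Several known ideas are used below. The two nested loops resemble double scaling for network flows [1]. Lemma 1 uses the exchange argument of proximity theory [12]. Accumulating regularization terms to make a subgradient small is done in [2]. The inner iteration is accelerated dual averaging [18, 21].

## 3. Outline of the method

The method minimizes augmented Lagrangians with a geometrically increasing penalty. When progress becomes slow, it changes the costs slightly so that the current point is almost optimal. These changes are kept while the penalty grows and are discarded at the next multiplier update.

The inner procedure is called a *run*. It receives a function $F$, equal to a separable convex function plus $\frac\rho2\|b-Ax\|^2$, a point $x^0\in X$ and a number $\Gamma>0$. It should return $\bar x\in X$ and $v\ge0$ such that

$$F(\bar x)\le F(x)+v^T|x-x^0|\quad\text{for all }x\in X, \tag{3.1}$$

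$$F(x^0)-F(\bar x)\le\Gamma\quad\Longrightarrow\quad\omega(v)\le\sqrt{\rho\Gamma}/T. \tag{3.2}$$

To set the parameters, take an estimate $\bar\chi\ge1$ of the condition measure. Let $J$ be the least positive integer with $2^J\ge\max(\bar\chi,1/\varepsilon)$, and put

$$T=22J+13,\qquad D_i=2^{J-i},\qquad\tau_i=2^{9i-21J-12}.$$

**The Multiplier Method with Cost Perturbations**

*Initialization.* Take any $x\in X$. Set $\pi=0$ and $i=0$.

*Step 1.* Set $h(\cdot)=c^T(\cdot)$ and $\Gamma=2^J$.

*Step 2.* Set $\rho=D_i^2/(32\Gamma)$. Let $F$ denote the function $x'\mapsto h(x')+\pi^T(b-Ax')+\frac\rho2\|b-Ax'\|^2$.

*Step 3.* Make a run from $x$, obtaining $\bar x$ and $v$. If $F(\bar x)<F(x)-\Gamma$, replace $x$ by $\bar x$ and repeat Step 3. Otherwise keep $x$ and add the function $v^T|\cdot-x|$ to $h$, and thus to $F$.

*Step 4.* If $\Gamma>\tau_i$, halve $\Gamma$ and go to Step 2.

*Step 5.* Replace $\pi$ by $\pi+\rho(b-Ax)$. If $i=2J$, stop. Otherwise increase $i$ by one and go to Step 1.

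We call the work for one value of $i$ a *stage*. A stage uses at most $T$ values of $\Gamma$.

To describe a run, move the origin to $x^0$ and divide $F$ and $\Gamma$ by $\rho$. The resulting $v$ is multiplied by $\rho$ at the end. We may thus assume that

$$F(x)=f(x)+\tfrac12\|b-Ax\|^2,\qquad x^0=0\in X\subset[-1,1]^n,\qquad\rho=1, \tag{3.3}$$

with $f$ separable, convex and piecewise linear.

A run has $K$ sweeps, with weights $a_k=\alpha k/2$ and $S_k=a_1+\dots+a_k=\alpha k(k+1)/4$. It uses separable, strictly convex, differentiable regularizers $\Psi_k\ge0$ with $\Psi_k(0)=0$.

**The Jacobi Run**

*Initialization.* Set $z^0=x^0=0$, $S_0=0$ and $E_0\equiv0$. For $k=1,\dots,K$ carry out the two phases below.

*Dual Phase.* Put $y^k=(S_{k-1}x^{k-1}+a_kz^{k-1})/S_k$ and compute $A^T(b-Ay^k)$. Up to constants, this determines the separable convex functions

$$\ell_k(x)=F(x)-\tfrac12\|A(x-y^k)\|^2,\qquad E_k=E_{k-1}+a_k\ell_k.$$

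*Primal Phase.* Choose $\Psi_k$ and compute, for all columns in parallel,

$$z^k=\arg\min_{x\in X}\,(E_k+\Psi_k)(x),\qquad x^k=(S_{k-1}x^{k-1}+a_kz^k)/S_k.$$

The run returns $\bar x=x^K$. The choices of $\alpha$, $K$, $\Psi_k$ and $v$ are made in Sections 5 and 6.

## 4. Convergence of the multipliers

Let $\mathcal R=\{b-Ax:x\in X\}$ be the set of attainable residuals. For a continuous convex function $h$ on $X$, the value function

$$\varphi_h(r)=\min\{h(x):\ x\in X,\ b-Ax=r\}$$

is convex on $\mathcal R$. For $h(x)=c^Tx$ we write $\varphi$, so that $\varphi(0)$ is the optimal value of (1.1).

A small change of the costs can move the primal solution far. The next lemma shows that it changes the slopes of the value function only slightly.

**Lemma 1.** *Let $h$ and $h'$ be separable, continuous and convex on $X$. Suppose that the $j$th component of $h'-h$ has Lipschitz constant $v_j$. Then $\varphi_{h'}-\varphi_h$ has Lipschitz constant $\omega(v)$ on $\mathcal R$.*

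*Proof.* Let $x$ attain $\varphi_h(r)$, let $y$ attain $\varphi_{h'}(r')$, and put $e=y-x$. Consider the polyhedron of all $w$ with $Aw=Ae$ such that each $w_j$ is zero or has the sign of $e_j$. It lies in an orthant, and its vertices are basic. Hence $e$ is the sum of a convex combination $d$ of vertices and a recession direction. Both summands have the signs of $e$. Consequently, $d_j$ lies between $0$ and $e_j$, and

$$Ad=r-r',\qquad v^T|d|\le\omega(v)\|r-r'\|.$$

The points $x+d$ and $y-d$ belong to $X$ and have residuals $r'$ and $r$, respectively. Their $j$th coordinates lie between $x_j$ and $y_j$ and add up to $x_j+y_j$. By separability and convexity, $h(x+d)+h(y-d)\le h(x)+h(y)$. Therefore

$$\varphi_h(r')+\varphi_{h'}(r)\le h(x+d)+h'(y-d)\le h(x)+h'(y)+v^T|d|\le\varphi_h(r)+\varphi_{h'}(r')+\omega(v)\|r-r'\|.$$

Exchanging $r$ and $r'$ completes the proof. ∎

We call $\pi$ *$(D,\tau)$-accurate* if

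$$\varphi(r)+\pi^Tr\ge\varphi(0)-D\|r\|-\tau\quad\text{for all }r\in\mathcal R. \tag{4.1}$$

For $D=\tau=0$ this is dual optimality.

**Lemma 2.** *Let $D=D_i$ and $\tau=\tau_i$. Suppose that stage $i$ starts with a $(D,\tau)$-accurate $\pi$, that $\|\pi\|\le6\cdot2^J$, and that all runs satisfy (3.1) and (3.2). Then*

*(a) at most 290 runs are made for each value of $\Gamma$;*

*(b) the last point $x$ of the stage and its residual $r$ satisfy*

$$\|r\|\le96\tau/D,\qquad c^Tx\le\varphi(0)+D/4+\tau+\|\pi\|\,\|r\|;$$

*(c) the new multiplier $\pi^+$ is $(D/2,\,2^9\tau)$-accurate, and $\|\pi^+-\pi\|\le3D$.*

*Proof.* One perturbation is added for each value of $\Gamma$. By (3.2), it has $\omega(v)\le D/(\sqrt{32}\,T)$. The sum $\bar v$ of the vectors added so far thus satisfies $\omega(\bar v)\le D/4$. By Lemma 1, throughout the stage,

$$\varphi_h-\varphi\ \text{ has Lipschitz constant } D/4. \tag{4.2}$$

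When Step 3 ends, (3.1) shows that the perturbed $F$ is bounded below by the old value $F(\bar x)$. Its value at $x$ has not changed. Hence

$$F(x)\le\min_XF+\Gamma. \tag{4.3}$$

Let $r'$ be the residual of any point $x'\in X$ satisfying (4.3). We have $\min_XF\le\varphi_h(0)$, while (4.1) and (4.2) give

$$F(x')\ge\varphi_h(0)-\tfrac54D\|r'\|-\tau+\tfrac\rho2\|r'\|^2.$$

Since $\tau\le\Gamma=D^2/(32\rho)$, the number $\eta=\rho\|r'\|/D$ satisfies $\frac12\eta^2-\frac54\eta\le\frac1{16}$. It follows that

$$\rho\|r'\|\le3D. \tag{4.4}$$

(a) For the first value $\Gamma=2^J$, the function $F$ varies over $X$ by at most $1+\|\pi\|+\rho/2\le8\Gamma$. When $\Gamma$ is halved, $\rho$ is doubled. This does not decrease $\min_XF$. By (4.4), it increases $F(x)$ by at most $9D^2/(2\rho)=144\Gamma$, in terms of the old parameters. So the new gap is at most $145\Gamma=290(\Gamma/2)$. Every run except the last lowers $F$ by more than the current $\Gamma$, which proves (a).

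(b) At the end of the stage $\Gamma=\tau$, so (4.4) gives $\|r\|\le96\tau/D$. By (4.3),

$$c^Tx\le h(x)\le\varphi_h(0)+\tau-\pi^Tr.$$

Evaluating $h$ at a solution of (1.1) gives $\varphi_h(0)\le\varphi(0)+\bar v^T(u-l)\le\varphi(0)+D/4$.

(c) We have $\|\pi^+-\pi\|=\rho\|r\|\le3D$. Let $\hat r$ be the residual of a minimizer of the final $F$. It minimizes $\varphi_h(r')+\pi^Tr'+\frac\rho2\|r'\|^2$ over $\mathcal R$. Hence it also minimizes $\varphi_h(r')+\hat\pi^Tr'$, where $\hat\pi=\pi+\rho\hat r$. Strong convexity and (4.3) give $\frac\rho2\|r-\hat r\|^2\le\Gamma$, and so

$$\|\pi^+-\hat\pi\|\le\sqrt{2\rho\Gamma}=D/4.$$

Using first (4.2) and then (4.1), we obtain for every $r'\in\mathcal R$

$$\begin{aligned}\varphi(r')+(\pi^+)^Tr'&\ge\varphi(\hat r)+(\pi^+)^T\hat r-\tfrac12D\|r'-\hat r\|\\&\ge\varphi(0)-\tfrac12D\|r'\|-\tau-\tfrac92D\|\hat r\|.\end{aligned}$$

By (4.4), $D\|\hat r\|\le96\tau$. The last two terms therefore amount to at most $433\tau\le2^9\tau$. ∎

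**Theorem 1.** *If $\bar\chi\ge\chi$ and all runs satisfy (3.1) and (3.2), then the method stops at an $\varepsilon$-solution after at most $290\,T(2J+1)$ runs.*

*Proof.* Lemma 1, with $h=0$ and $h'(x)=c^Tx$, shows that $\varphi$ has Lipschitz constant $\omega(|c|)\le\chi\le D_0$. Thus $\pi=0$ is $(D_0,\tau_0)$-accurate. Since $\sum_i3D_i\le6\cdot2^J$, Lemma 2 applies to every stage by induction. This bounds the number of runs.

In the last stage $D=2^{-J}\le\varepsilon$ and $\tau=2^{-3J-12}$. Hence $\|r\|\le96\cdot2^J\tau\le\varepsilon$. All residuals have norm at most one, so Lemma 2(c) gives

$$g(\pi^+)=\min_{r'\in\mathcal R}\{\varphi(r')+(\pi^+)^Tr'\}\ge\varphi(0)-D/2-2^9\tau.$$

Combining this with Lemma 2(b),

$$c^Tx-g(\pi^+)\le\tfrac34D+(513+576\cdot4^J)\tau\le\tfrac34D+2^{10}4^J\tau=D.\qquad∎$$

When the condition measure is unknown, we make *attempts* with $\bar\chi=1,2,4,\dots$. An attempt is abandoned if it exceeds the number of runs in Theorem 1. We stop as soon as an attempt produces a pair satisfying (2.1).

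## 5. Speed of convergence with fixed stepsizes

We now analyze a run in the form (3.3). Define

$$\begin{aligned}\beta_k&=\Psi_{k-1}(z^k)-\Psi_{k-1}(z^{k-1})-\nabla\Psi_{k-1}(z^{k-1})^T(z^k-z^{k-1}),\\P_k&=\Psi_k(z^k)-\Psi_{k-1}(z^k).\end{aligned}$$

**Lemma 3.** *Suppose that*

$$\beta_k+\tfrac12P_k\ge\tfrac\alpha2\|A(z^k-z^{k-1})\|^2,\qquad k=1,\dots,K. \tag{5.1}$$

*Then*

$$S_KF(x^K)+\tfrac12\sum_{k=1}^KP_k\le\min_X\,(E_K+\Psi_K). \tag{5.2}$$

*Proof.* We have $x^k-y^k=(a_k/S_k)(z^k-z^{k-1})$ and $a_k^2\le\alpha S_k$. Since $\ell_k$ is convex and $\ell_k\le F$,

$$S_kF(x^k)\le S_{k-1}F(x^{k-1})+a_k\ell_k(z^k)+\tfrac\alpha2\|A(z^k-z^{k-1})\|^2.$$

Let $V_k=\min_X(E_k+\Psi_k)$, so that $V_0=0$. The optimality of $z^{k-1}$ gives $(E_{k-1}+\Psi_{k-1})(z^k)\ge V_{k-1}+\beta_k$. Therefore

$$V_k\ge V_{k-1}+\beta_k+a_k\ell_k(z^k)+P_k.$$

By (5.1), the difference $V_k-S_kF(x^k)$ increases by at least $P_k/2$ in sweep $k$. ∎

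**Theorem 2.** *Let (1.1) be feasible, with finite bounds. Take $\alpha=1$, $\Psi_k(x)=\frac12\sum_jN_jx_j^2$, $K=\lceil3\bar\chi T\rceil$ and $v_j=N_j|z_j^K|/S_K$. Then the sequence of attempts finds an $\varepsilon$-solution after*

$$O\big(\chi_N\log^3(2\chi_N/\varepsilon)\big)$$

*products with $A$ and $A^T$, where $\chi_N\le\sqrt{\theta/\lambda}$.*

*Proof.* Write $\Psi=\Psi_k$ and $z=z^K$. Here $P_k=0$, and (5.1) is Proposition 1. The point $z$ minimizes $E_K(x)+\nabla\Psi(z)^Tx$ over $X$. Moreover, $\nabla\Psi(z)^Tz=2\Psi(z)$ and $E_K\le S_KF$. Thus (5.2) yields

$$S_KF(x^K)+\Psi(z)\le S_KF(x)+\nabla\Psi(z)^Tx\quad\text{for all }x\in X.$$

This implies (3.1).

If $F(0)-F(x^K)\le\Gamma$, the choice $x=0$ gives $\Psi(z)\le S_K\Gamma$. By the Schwarz inequality,

$$\omega(v)\le\chi_N\sqrt{2\Psi(z)}/S_K\le\chi_N\sqrt{8\Gamma}/K.$$

So (3.2) holds once $\bar\chi\ge\chi_N$. By (2.2) and Theorem 1, that attempt succeeds. An attempt costs $O(J^2K)=O(\bar\chi J^3)$ products, and the costs of the earlier attempts are dominated by a geometric series. ∎

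## 6. Dynamic stepsizes

The number $\chi_N$ counts all nonzeros of a row, although a basis may contain very few of them. For a single row of $n$ ones, $\chi_N=\sqrt n$ and $\chi=1$. To replace $\chi_N$ by $\chi$, we redistribute the stepsizes in every sweep.

For stepsizes $t>0$ let $M(t)=\sum_jt_jA_jA_j^T$. Then

$$\|Ad\|^2\le\|M(t)\|\sum_jd_j^2/t_j. \tag{6.1}$$

The columns thus compete for a bound on $\|M(t)\|$. We share it out by an ascending auction.

The price updates follow packing algorithms [6, 16, 19], and the matrix exponential is estimated as in [4]. A separate increasing weight for each coordinate is familiar from online learning [8]. Other ways of competing with the best diagonal scaling, or with several norms at once, are studied in [13, 15, 23].

Let $L=\lceil c_0(J+\ln mn)\rceil$, where $c_0\ge5$ is an absolute constant. Put

$$\nu=e^{-L},\qquad\mu=\frac1{2L},\qquad\gamma=\frac1{3L},\qquad\alpha=\frac1{144L^2}.$$

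After the division by $\rho$ in (3.3), every run has $\Gamma\ge\tau_0^2/D_0^2=2^{-44J-24}$. For $c_0$ large enough we therefore have

$$10^4L^3mn\nu\le\min(1,\Gamma). \tag{6.2}$$

The regularizers are

$$\Psi_k(x)=\sum_js_j^k\psi(x_j),\qquad\psi(a)=\frac{|a|^{1+\mu}}{1+\mu},$$

with nondecreasing *prices* $s^k_j$. We set $s_j^0=t_j^0=\nu$. Since $\nu^{2\mu}=e^{-1}$ and $\mu\le0.1$,

$$\begin{aligned}&\psi(a)\le|a|\ \text{ for }|a|\le1,\qquad\psi(a)\ge|a|/3\ \text{ for }|a|\ge\nu^2,\\&\psi''(a)\ge\mu/(3w)\ \text{ for }0<|a|\le w\text{ and }w\ge\nu^2.\end{aligned} \tag{6.3}$$

In sweep $k$, let $\zeta_j(s)$ minimize the $j$th component of $E_k$ plus $s\psi$ over $[l_j,u_j]$. The minimizer is unique, and hence continuous in $s>0$. The *demand* of column $j$ at price $s$ is $q_j(s)=|\zeta_j(s)|/s$.

**The Auction in Sweep $k$**

*Initialization.* Set $s_j=s_j^{k-1}$ and $t_j=\nu$ for all $j$. The columns with $q_j(s_j)\ge t_j$ are active.

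*Round.* With $M=M(t)$, obtain numbers $p_j$ such that

$$\nu A_j^Te^MA_j\le p_j\le6\nu A_j^Te^MA_j. \tag{6.4}$$

Every active column computes $s_j^+=(s_j^2+p_j)^{1/2}$ and does one of the following.

- If $q_j(s_j^+)\ge2t_j$, it replaces $s_j$ by $s_j^+$ and $t_j$ by $(1+\gamma)t_j$, and stays active.
- Otherwise it replaces $s_j$ by some $s\in[s_j,s_j^+]$ with $t_j\le q_j(s)\le2t_j$, and becomes inactive.

*Stopping Test.* Repeat the round until no column is active. Then set $s^k=s$ and $t^k=t$, so that $z_j^k=\zeta_j(s_j^k)$.

An active column always has $q_j(s_j)\ge t_j$. The price required in the second case therefore exists by continuity.

**Lemma 4.** *Assume (6.4). The auction ends after at most $8L^2$ rounds, and*

*(a) $\|M(t^k)\|\le3L$ and $|z_j^k|\le2t_j^ks_j^k$ for all $j$;*

*(b) if $s_j^k>s_j^{k-1}$, then $|z_j^k|\ge t_j^ks_j^k\ge\nu^2$;*

*(c) there is a matrix $Y_k\succeq0$ such that*

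$$(s_j^k)^2-(s_j^{k-1})^2\le6A_j^TY_kA_j\ \text{ for all }j,\qquad\mathrm{tr}\,Y_k\le24L^2m\nu+32LP_k.$$

*Proof.* Write $\bar s=s^{k-1}$. We show by induction over the rounds that $\|M\|\le3L$ and

$$\nu\,\mathrm{tr}\,e^M\le3m\nu+2\gamma\sum_jt_j(s_j^2-\bar s_j^2). \tag{6.5}$$

Initially $\|M\|\le n\nu\le1$, and both claims hold.

A round adds to $M$ the matrix $U=\gamma\sum t_jA_jA_j^T$, summed over the columns that stay active. We have $0\preceq U\preceq\gamma M\preceq I$, so $e^U\preceq I+2U$. The Golden–Thompson inequality $\mathrm{tr}\,e^{M+U}\le\mathrm{tr}(e^Me^U)$ for symmetric matrices [5], together with (6.4), gives

$$\nu\,\mathrm{tr}\,e^{M+U}\le\nu\,\mathrm{tr}\,e^M+2\gamma\sum_{j\text{ stays}}t_jp_j.$$

For these columns $p_j$ is the increase of $s_j^2$. As $t$ and $s$ never decrease, (6.5) is preserved.

Whenever $s_j>\bar s_j$, the rules ensure that $t_js_j\le|\zeta_j(s_j)|\le1$. This proves (b) and gives $t_js_j^2\le1/t_j\le1/\nu$. By (6.2), the right side of (6.5) is then at most $3m\nu+n/\nu\le\nu^{-2}$. Hence $e^{\|M\|}\le\nu^{-3}$, which completes the induction. The second part of (a) follows directly from the rules.

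A column that stays active through $N$ rounds has $\nu(1+\gamma)^N=t_j\le\|M\|\le e^L$. Thus $N\le2L(3L+1)\le8L^2-1$.

Let $Y_k$ be the sum of the matrices $\nu e^M$ over the rounds. The first part of (c) follows from (6.4). By (b) and (6.3), the final values satisfy

$$t_j(s_j^2-\bar s_j^2)\le2|z_j^k|(s_j-\bar s_j)\le6(s_j-\bar s_j)\psi(z_j^k).$$

The sum of these terms is at most $6P_k$. So (6.5) gives $\mathrm{tr}\,Y_k\le8L^2(3m\nu+12\gamma P_k)$, as required. ∎

**Lemma 5.** *Assume (6.4) in all rounds. Then (5.1) holds.*

*Proof.* Fix a column. Denote its values in sweep $k-1$ by $z,s,t$ and those in sweep $k$ by $z',s',t'$. Lemma 4(a) holds in both sweeps, trivially so in sweep $0$. The column contributes nonnegative terms to $\beta_k$ and $P_k$. We claim that its contribution to $\beta_k+\frac12P_k$ is at least

$$\frac{\mu(z'-z)^2}{24(t+t')}. \tag{6.6}$$

Suppose first that $s'\le2s$ or $|z'|\le|z|$. Then $w=4s(t+t')$ is at least $\max(|z|,|z'|,\nu^2)$. By (6.3), the contribution to $\beta_k$ is at least $s\mu(z'-z)^2/(6w)$, which equals (6.6).

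Otherwise $s'>2s$ and $|z'|>|z|$. By Lemma 4(a), (b) and (6.3),

$$\tfrac12(s'-s)\psi(z')\ge\frac{s'|z'|}{12}\ge\frac{(z')^2}{24t'}\ge\frac{(z'-z)^2}{96t'}.$$

This is at least (6.6), because $\mu\le1/4$.

Now sum over the columns and apply (6.1) to $t^{k-1}+t^k$, for which $\|M\|\le6L$. We get $\beta_k+\frac12P_k\ge\|A(z^k-z^{k-1})\|^2/(288L^2)$, which is (5.1). ∎

**Lemma 6.** *Assume (6.4) in all rounds, and let $K\ge1000\chi TL^{3/2}$. Then $\bar x=x^K$ and $v=s^K/S_K$ satisfy (3.1) and (3.2).*

*Proof.* Let $P=\sum_kP_k\ge0$. Lemmas 3 and 5, with $E_K\le S_KF$ and (6.3), give

$$S_KF(x^K)+\tfrac12P\le S_KF(x)+(s^K)^T|x|\quad\text{for all }x\in X.$$

This implies (3.1).

Suppose that $F(0)-F(x^K)\le\Gamma$. Taking $x=0$ gives $P\le2S_K\Gamma$. Put $Y=\sum_kY_k$ and note that $1\le K\le K^2\le576L^2S_K$. By Lemma 4(c) and (6.2),

$$(s_j^K)^2\le\nu^2+6A_j^TYA_j,\qquad\mathrm{tr}\,Y\le24L^2m\nu K+64LS_K\Gamma\le66LS_K\Gamma.$$

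We pass from $Y$ to $\sigma$ by Gaussian rounding, in the spirit of [17]. Let $\xi$ be a centered normal vector with covariance $Y$. Then $\mathbb E|A_j^T\xi|\ge(A_j^TYA_j/2)^{1/2}$. Also $\sum_j|d_j|\,|A_j^T\xi|\le\sigma(d)\|\xi\|$ for every $d$. Taking expectations,

$$\sum_j|d_j|(A_j^TYA_j)^{1/2}\le\sigma(d)\,(2\,\mathrm{tr}\,Y)^{1/2}.$$

Since $\|d\|_1\le\sqrt n\,\sigma(d)$, it follows that $\omega(s^K)\le\chi\big(\nu\sqrt n+\sqrt{12\,\mathrm{tr}\,Y}\big)$. By (6.2), $2n\nu^2\le LS_K\Gamma$. Hence

$$\omega(s^K)^2\le\chi^2(2n\nu^2+24\,\mathrm{tr}\,Y)\le1600\,\chi^2LS_K\Gamma.$$

Therefore $\omega(v)\le40\chi\sqrt{L\Gamma/S_K}\le960\chi L^{3/2}\sqrt\Gamma/K\le\sqrt\Gamma/T$. ∎

It remains to compute the numbers $p_j$. In each round draw new independent standard normal vectors $\xi_1,\dots,\xi_{64L}\in R^m$ and set

$$G=\sum_{i=0}^{6L}\frac{(M/2)^i}{i!},\qquad p_j=\frac{4\nu}{64L}\sum_{i=1}^{64L}(A_j^TG\xi_i)^2. \tag{6.7}$$

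Since $M=A\,\mathrm{diag}(t)A^T$, all $p_j$ are obtained with $O(L^2)$ products. An attempt is abandoned if an auction needs more than $8L^2$ rounds.

**Theorem 3.** *Let (1.1) be feasible, with finite bounds. Use the auction with the estimates (6.7), $K=\lceil1000\bar\chi TL^{3/2}\rceil$ and $v=s^K/S_K$. With probability one, the sequence of attempts ends with an $\varepsilon$-solution. The expected number of products with $A$ and $A^T$ is*

$$O\big(\chi\log^9(2mn\chi/\varepsilon)\big),$$

*where $\chi\le\kappa$ and the implied constant is absolute.*

*Proof.* Consider a round, and suppose that (6.4) held in all earlier rounds of the attempt. Then $\|M\|\le3L$, by the proof of Lemma 4.

For $0\le a\le3L/2$, the number $e^{-a}\sum_{i\le6L}a^i/i!$ is the probability that a Poisson variable with mean $a$ is at most $6L$. By Markov's inequality it is at least $3/4$. Hence $\frac9{16}e^M\preceq G^2\preceq e^M$.

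Given the past, $p_j/(4\nu\|GA_j\|^2)$ is the mean of $64L$ independent squared standard normal variables. By the Chernoff bound it lies in $[\frac12,\frac32]$, except with probability at most $2e^{-64L/32}=2\nu^2$. When it does, (6.4) holds.

An attempt computes $O(J^2KL^2n)=O(2^JL^7n)$ estimates. For $c_0$ large enough, all of them satisfy (6.4) with probability at least $3/4$. By Lemma 6 and Theorem 1, every attempt with $\bar\chi\ge\chi$ therefore succeeds with probability at least $3/4$, whatever happened earlier.

An attempt makes $O(J^2)$ runs of $K$ sweeps, and a sweep needs $O(L^4)$ products. Its cost is thus $O(\bar\chi L^{17/2})$, with $L=O(\log(2mn\bar\chi/\varepsilon))$. Once $\bar\chi\ge\chi$, the probability of needing a further attempt falls by a factor of at least four each time $\bar\chi$ doubles. Summing the costs gives the bound. ∎

**Remark.** In both versions, each component of $E_k$ is piecewise linear with at most $T$ breakpoints. On each piece, the minimizer and the solution of $q_j(s)=2t_j$ have closed forms. So each product is accompanied by only polylogarithmically many scalar operations per row and column, counting real powers and normal samples as operations. Global sums are needed only for the initial scaling, the comparison in Step 3 and the test (2.1).

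## 7. Comparison with other methods

We now drop the normalization (2.3). The next proposition converts Theorem 3 into bounds for some familiar classes of matrices.

**Proposition 2.**

*(a) If the inverses of all nonsingular square submatrices of $A$ have entries of modulus at most $\Delta$, then $\chi\le m^{3/2}\Delta\max_j\|A_j\|$.*

*(b) If, after normalization, each column of every basis has distance at least $\delta$ from the span of the other columns of that basis, then $\chi\le m/\delta$.*

*(c) If $A$ is the node-arc incidence matrix of a directed graph with $m$ nodes, then $\chi\le m$.*

*Proof.* Let $d\in\mathcal B$. It has at most $m$ nonzeros, and $\sigma(d)\le\sum_j\|A_j\|\,|d_j|$.

In case (a), the columns in the support of $d$ contain a nonsingular square submatrix of full width. Thus $|d_j|\le\Delta\|Ad\|_1\le\Delta\sqrt m$. In case (b), $\delta\|A_j\|\,|d_j|\le\|Ad\|\le1$.

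In case (c), $d$ is a flow on a forest. It splits without cancellation into path flows of total value $\|Ad\|_1/2$. A path uses at most two arcs at any node, so $\sum_j|a_{ij}d_j|\le\|Ad\|_1\le\sqrt m$ for every row $i$. Hence $\sigma(d)\le m$. ∎

In the following comparisons we omit logarithmic factors.

The method of [7] takes $n^{3/2}m^2\|A\|_1^2\bar\kappa^3$ gradient steps, where $\bar\kappa$ is a circuit imbalance measure of $(A,-I)$ and bounds $\Delta$ from above. Theorem 3 gives $m^{3/2}\|A\|_1\bar\kappa$.

For totally unimodular problems in standard form, Hinder [11] bounds the restarted primal-dual hybrid gradient method by $Hm^{5/2}\sqrt{\mathrm{nnz}(A)}$ products. Here $H$ is the largest modulus of an entry of the integer vectors $b$ and $c$, and accuracy is measured by the distance to the solution set. For accuracy in the sense of (2.1), Theorem 3 gives $m^2$, with no polynomial dependence on $H$. The standard form has no upper bounds, but an optimal basic solution satisfies $\|A_j\|x_j\le\chi\|b\|$, so any upper estimate of $\chi$ supplies them.

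The assumption in (b) is the one under which a randomized simplex method is analyzed in [10]. For networks, (c) gives total work $mn$. This is the order of classical scaling methods [1], although faster special-purpose algorithms exist.

The first power of $\kappa$ cannot be lowered for methods that start at zero and move a variable only after one of its rows has shown a nonzero residual. The classical chain example shows this. Take the equations $x_1=1$ and $x_i-x_{i-1}=0$ for $i=2,\dots,n$, with $X=[0,1]^n$ and $Q=2n$. Here $\kappa\le2n$. Such a method keeps $x_n=0$ for $n-1$ sweeps. During this time the residuals sum to one, so their norm is at least $n^{-1/2}$. Thus at least $\kappa/2$ sweeps are needed for $\varepsilon=n^{-3/2}/3$.

## 8. Conclusions

For feasible linear programs with finite bounds, an $\varepsilon$-solution can be found in an expected number of parallel sweeps that is nearly linear in the condition number of the worst optimally scaled basis. Beyond this number, the dimensions and the relative accuracy enter only through logarithms. With the fixed stepsizes of [14], a deterministic bound holds in terms of $\sqrt{\theta/\lambda}$ and the accuracy alone.

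These are worst-case results in exact arithmetic. The number $\kappa$ can be exponentially large, our constants and logarithmic powers are large, and we have not tested the method numerically. We do not know whether the maximum in (1.2) can be restricted to nearly optimal bases, or whether each basis can also be given its own row scaling.
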